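# Worst-Case Leave-One-Out Rates, up to Logarithms, for Truncated Least-Squares Hypothesis Transfer with Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzborskij and Orabona corrected their Leave-One-Out bound for Hypothesis Transfer Learning at two costs: the exponent of the regularization parameter $\lambda$ rose to $1.5$, and the source risk $r$ moved under a square root. We determine when these costs are real. We consider bounded data, truncated predictions, and Regularized Least Squares with any additional convex penalty minimized at the source. With $m$ examples, the worst-case mean squared difference between the risk and the Leave-One-Out error is, within a factor $\mathcal O(\log^{1.5}m)$,

$$\frac rm+\min\left\{1,\ \frac{r}{m\lambda},\ \frac{\sqrt r}{m^2\lambda},\ \frac{r}{m^{2.5}\lambda^{1.5}}\right\}.$$

For $1/m\le\lambda\le1$ neither cost is needed, and the bound left open in the correction holds. Below $1/m$ both appear. Plain Regularized Least Squares attains the exponent $1.5$ when $r\le m\lambda$ and $\lambda\ge m^{-3}$. A polyhedral penalty attains $\min\{1,\sqrt r/(m^2\lambda)\}$ when $r\ge m\lambda$. The upper bound remains informative in a range where we show that hypothesis stability fails.

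## 1. Description of the Gap

In Hypothesis Transfer Learning (HTL), the learner has a source hypothesis $f'$ and a sample $S$ of $m$ i.i.d. examples from a target distribution $\mu$, with $\|x\|\le1$ and $|y|\le B$. Kuzborskij & Orabona (2013) fit Regularized Least Squares (RLS) to the residuals $z=y-f'(x)$ and truncate its output at a level $C\ge B+\|f'\|_\infty$. We rescale so that $C=1$, hence $|z|\le1$, and write $T$ for truncation to $[-1,1]$.

Suppose that $R_\mu(f')=\mathbb Ez^2\le r$. For $1/m\le\lambda\le1$, their *Correction* bounds the accuracy of the Leave-One-Out (LOO) error by

$$\mathbb E_S\big[(R_\mu-\hat R^{\rm loo})^2\big]=\mathcal O\left(\frac{\sqrt{r\,T(r/\lambda)+r^2}}{m\lambda^{1.5}}\right),\tag{1}$$

and asks whether the retracted rate $\mathcal O(r/(m\lambda))$ can be recovered. No lower bound is given.

The stability analysis behind (1) uses two facts about RLS: a bound on the norm of the solution, and a bound on its displacement when one example is removed. Both survive the addition of a convex penalty, so we study that whole class.

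Let $\alpha:=m\lambda$, and let $\Omega:\mathbb R^d\to[0,\infty]$ be convex and lower semicontinuous with $\Omega(0)=0$. For a sample $D$ of pairs $Z_j=(x_j,z_j)$, define

$$w_D:=\operatorname*{argmin}_wF_D(w),\qquad F_D(w):=\sum_{j\in D}(x_j^\top w-z_j)^2+\alpha\|w\|^2+\Omega(w).$$

This includes RLS ($\Omega=0$), the elastic net, and RLS over any closed convex set containing $0$. As in Lemma 1 of the *Correction*, the penalty stays fixed when an example is deleted.

Throughout, $m\ge4$, and $\lesssim,\gtrsim,\asymp,\mathcal O$ hide absolute constants. Given $D$ and a further example $Z=(x,z)$, put

$$e:=x^\top w_D-z,\qquad u:=x^\top w_{D\cup Z}-z,\qquad\Delta:=w_{D\cup Z}-w_D,$$

and $\|v\|_D^2:=\sum_{j\in D}(x_j^\top v)^2+\alpha\|v\|^2$. In expectations, the elements of $D$, the example $Z$ and a test example $Z'=(x',z')$ are i.i.d.

**Lemma 1.** *Both $\|w_D\|_D^2$ and $\sum_{j\in D}(x_j^\top w_D-z_j)^2$ are at most $\sum_{j\in D}z_j^2$. Moreover, $\mathbb Eu^2\le r$ and $\|\Delta\|_D^2\le|u||e|$.*

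*Proof.* The function $F_D-\|\cdot\|_D^2$ is convex, so $F_D(w)\ge F_D(w_D)+\|w-w_D\|_D^2$. Taking $w=0$ proves the first claim. That claim for $D\cup Z$, with exchangeability, gives $\mathbb Eu^2\le r$.

Finally, $0\in\partial F_D(w_D)$ and $-2ux\in\partial F_D(w_{D\cup Z})$. Strong monotonicity of $\partial F_D$ yields $\|\Delta\|_D^2\le-u\,x^\top\Delta=ue-u^2$. □

The next lemma passes from the sample norm to the population. For $p\in\{1,2\}$, let

$$K_p:=\sup_{v\ne0}\frac{m\,(\mathbb E_{x'}|x'^\top v|^p)^{2/p}}{\|v\|_D^2},\qquad\kappa_1:=1+\frac1\alpha,\qquad\kappa_2:=1+\frac{\log m}\alpha.$$

**Lemma 2.** *For $m-2\le|D|\le m$, $p\in\{1,2\}$ and $k\in\{1,2,3\}$,*

$$\mathbb EK_p^k\lesssim\kappa_p^k,\qquad\mathbb E\Big[K_p^k\cdot\frac1m\sum_{j\in D}z_j^2\Big]\lesssim r\kappa_p^k.$$

*Proof.* Deleting example $j$ can only increase $K_p$, and makes it independent of $z_j$. It therefore suffices to prove the first bound for samples of size $n=m-3\ge m/4$.

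For $p=2$, let $G=\sum_jx_jx_j^\top$ and $\Lambda=\lambda_{\max}(\mathbb EG-3G)_+$, so that $K_2\le4(3+\Lambda/\alpha)$. Let $G'=\sum_jx_j'x_j'^\top$ be an independent copy of $G$, and put $P_j^\pm=x_j'x_j'^\top\pm x_jx_j^\top$. Then $G'-3G$ has the law of $2\sum_j\varepsilon_jP_j^--\sum_jP_j^+$, where the $\varepsilon_j$ are independent random signs. Also $(P_j^-)^2\preceq2P_j^+$.

For fixed symmetric matrices, Tropp (2012, Corollary 3.3 and Lemma 4.3) gives

$$\mathbb E\operatorname{tr}\exp\Big(M+\sum_j\varepsilon_jA_j\Big)\le\operatorname{tr}\exp\Big(M+\frac12\sum_jA_j^2\Big).$$

Apply this conditionally on the $2n$ inputs, on their span, with $A_j=P_j^-/2$ and $M=-\sum_jP_j^+/4$. Together with Jensen's inequality over $G'$, it gives $\mathbb E\exp(\Lambda/4)\le2n+1$. Hence $\mathbb E\Lambda^k\lesssim\log^km$.

For $p=1$, let

$$\Xi=\sup_{\|v\|\le1}\Big(\mathbb E|x'^\top v|-\frac1n\sum_j|x_j^\top v|\Big).$$

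Symmetrization and contraction give $\mathbb E\Xi\le2/\sqrt n$. Replacing one input changes $\Xi$ by at most $1/n$, so McDiarmid's inequality gives $\mathbb E\Xi^{2k}\lesssim n^{-k}$. The claim follows from $K_1\le8+2m\Xi^2/\alpha$. □

## 2. Matching HTL Bounds through Relative Stability

**Algorithm 1.** *Given $f'$, $S$, $\lambda$ and $\Omega$, output $f_S(x)=T(x^\top w_S)+f'(x)$.*

With $\ell(w,Z)=(T(x^\top w)-z)^2$, the risk, the LOO error and the hypothesis stability of this algorithm are

$$R_\mu=\mathbb E_{Z'}\ell(w_S,Z'),\qquad\hat R^{\rm loo}=\frac1m\sum_{i=1}^m\ell(w_{S^{\setminus i}},Z_i),\qquad\gamma=\mathbb E\,|\ell(w_S,Z')-\ell(w_{S^{\setminus1}},Z')|.$$

Let $V$ be the supremum of $\mathbb E(R_\mu-\hat R^{\rm loo})^2$ over all dimensions, penalties and distributions as above with $R_\mu(f')\le r$. Let $V_{\rm RLS}$ be the same supremum with $\Omega=0$, and let $\Gamma$ be the supremum of $\gamma$ over the class defining $V$. Define

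$$\Phi:=\frac rm+\min\left\{1,\ \frac r\alpha,\ \frac{\sqrt r}{m\alpha},\ \frac r{m\alpha^{3/2}}\right\}.$$

**Theorem 1.** *Let $m\ge4$, $\lambda>0$ and $0<r\le1$.*

*(a) We have*

$$\Phi\ \lesssim\ V\ \lesssim\ \min\left\{1,\ r\kappa_2,\ \frac{\sqrt r\,\kappa_2}m,\ \frac{r\kappa_2^{3/2}}m\right\}\ \lesssim\ \Phi\log^{3/2}m.$$

*(b) If $r\le m\lambda$, then already $V_{\rm RLS}\gtrsim\Phi$.*

*(c) For any sequences $\lambda=\lambda_m$ and $r=r_m$, as $m\to\infty$,*

$$V\to0\quad\Longleftrightarrow\quad\min\left\{\frac r{m\lambda},\ \frac{\sqrt r}{m^2\lambda}\right\}\to0.$$

**Theorem 2.** *If $1/m\le m\lambda\le r\le1$, then*

$$\Gamma\asymp\min\left\{1,\ \frac{\sqrt r}{m^{1.25}\lambda^{0.75}}\right\}.$$

### 2.1. Implications of the Matching Bounds

Theorem 1 has four regimes.

| Range | $V$, up to $\log^{3/2}m$ | Lower bound attained by |
|---|---|---|
| $\lambda\ge1/m$ | $r/m$ | RLS |
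| $m^{-3}\le\lambda\le1/m$ and $r\le m\lambda$ | $r/(m^{2.5}\lambda^{1.5})$ | RLS |
| $\lambda\le m^{-3}$ and $r\le m\lambda$ | $r/(m\lambda)$ | RLS |
| $r\ge m\lambda$ | $\min\{1,\sqrt r/(m^2\lambda)\}$ | a polyhedral $\Omega$ |

*Dependence on $\lambda$.* The bound $V\lesssim r\kappa_2^{3/2}/m$ implies the retracted rate, without logarithms and for every $\Omega$, whenever $(\log m/m)^3\le\lambda\le1$. This answers the question in the *Correction*. The exponent $1.5$ nevertheless belongs to RLS itself. For $m^{-3}\le\lambda\le1/m$, the best coefficient in a bound linear in $r$ is $m^{-2.5}\lambda^{-1.5}$, up to logarithms.

*Dependence on the source.* The benefit of a better source changes form at $r=m\lambda$. For example, at $\lambda=m^{-3/2}$ the rate is $\sqrt{r/m}$ for $r\ge m^{-1/2}$, and it becomes linear in $r$ only below that level. Part (c) says exactly how good the source must be for LOO to be uniformly consistent over the class.

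*The limit of hypothesis stability.* Take $r=1$ and $m^{-2}\ll\lambda\le m^{-5/3}$. Then $\Gamma\asymp1$ while $V\to0$. Thus no improved estimate of $\gamma$, inserted into the inequalities of Bousquet & Elisseeff (2002) or Kuzborskij & Orabona (2013), could prove Theorem 1.

*Earlier work.* Kuzborskij & Orabona (2017) treat HTL with general strongly convex regularizers. Their bound concerns the training error and contains a term $r/(\sqrt m\lambda)$. Aghbalou & Staerman (2023) extend the stability approach to classification losses. Zhang (2003) bounds the expected LOO error of kernel methods, and Lemma 1 follows his line of argument.

LOO accuracy for general penalties has been studied in proportional dimension, under assumptions on the data distribution (Zou et al., 2024, 2026). The latter work obtains mean squared error $\tilde{\mathcal O}(1/m)$ for smooth penalties, at a strong convexity level corresponding to $m\lambda\asymp1$. Kearns & Ron (1999) and Nachum et al. (2025) give lower bounds for cross-validation of other learning rules. We know of no earlier matching bounds in terms of the source risk.

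### 2.2. Proof of the Upper Bounds

An example with a large residual can move the solution far, but its own truncated loss is then hard to change. We exploit this by measuring displacement relative to the residual. Put

$$\zeta:=\frac{|x'^\top\Delta|}{\sqrt{1+|e|}},\qquad H(t):=\min\{|t|,t^2\},\qquad\beta(\tau):=\max_{|D|\in\{m-2,m-1\}}\mathbb E\min\{1,\zeta^2/\tau\}.$$

For a function $g(t,z)$, write $g(w,Z)=g(x^\top w,z)$ and

$$\bar g(w)=\mathbb E_{Z'}g(w,Z'),\qquad\hat g=\frac1m\sum_ig(w_{S^{\setminus i}},Z_i),\qquad U(g)=\hat g-\bar g(w_S).$$

The next lemma compares the LOO deviations of two functions that vanish on large predictions.

**Lemma 3.** *Let $\tau\ge1$ and $0\le g\le h\le1$. Suppose that $\sqrt g$ and $\sqrt h$ are $\mathcal O(1/\tau)$-Lipschitz in $t$, and that $h=0$ for $|t|\ge2\tau$. Put $\pi=\mathbb E[\min\{\bar g,\bar h-\bar g\}(w_{S^{\setminus1}})]$. Then*

$$\|U(g)\|_{L^2}\le2\|U(h)\|_{L^2}+\mathcal O\Big(\sqrt{\pi/m+\beta(\tau)}\Big).$$

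*Proof.* Let $\theta(w)=\bar g(w)/\bar h(w)\in[0,1]$, with $0/0=0$, and define

$$\psi(w,Z)=g(w,Z)-\theta(w)h(w,Z).$$

For every $w$, this function has mean zero and $|\psi|\le1$. Since also $\psi=(1-\theta)h-(h-g)$, its second moment is at most $2\min\{\bar g,\bar h-\bar g\}$.

For two vectors $w,\tilde w$, let $\rho(w,\tilde w)^2=\mathbb E_{x'}\min\{1,(x'^\top(w-\tilde w))^2/\tau^2\}$. By the triangle inequality in $L^2(\mu)$, the quantities $p=\sqrt{\bar g}$ and $q=\sqrt{\bar h}$ change by $\mathcal O(\rho)$ between $w$ and $\tilde w$. Marking values at $\tilde w$ with a tilde, we have

$$q\big(\sqrt\theta-\sqrt{\tilde\theta}\big)=p-\tilde p+\sqrt{\tilde\theta}\,(\tilde q-q),\qquad\psi-\tilde\psi=(g-\tilde g)-\tilde\theta(h-\tilde h)-(\theta-\tilde\theta)h.$$

These identities give, in turn,

$$\bar h(w)(\theta-\tilde\theta)^2\lesssim\rho^2,\qquad\mathbb E_{Z'}(\psi-\tilde\psi)^2\lesssim\rho^2.\tag{2}$$

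If $|x^\top w_D|\le4\tau$, then $1+|e|\le6\tau$. Hence, for $|D|\in\{m-2,m-1\}$,

$$\mathbb E\big[\mathbf 1\{|x^\top w_D|\le4\tau\}\,\rho(w_D,w_{D\cup Z})^2\big]\le6\beta(\tau).\tag{3}$$

We now bound $\hat\psi=\frac1m\sum_i\psi(w_{S^{\setminus i}},Z_i)$, using the usual cancellation for conditionally centered losses (Kumar et al., 2013; Zou et al., 2026). Take $|D|=m-2$ and set

$$\delta=\psi(w_{D\cup Z'},Z)-\psi(w_D,Z),\qquad\delta'=\psi(w_{D\cup Z},Z')-\psi(w_D,Z').$$

In the expansion of $\delta\delta'$, every product with a factor evaluated at $w_D$ has mean zero. Therefore $\mathbb E\hat\psi^2\le2\pi/m+\mathbb E|\delta\delta'|$.

Let $t=x^\top w_D$ and $t'=x'^\top w_D$. The event $|t|,|t'|\le4\tau$ contributes $\mathcal O(\beta(\tau))$ to $\mathbb E|\delta\delta'|$, by (2), (3) and $2|\delta\delta'|\le\delta^2+\delta'^2$.

By symmetry, it remains to consider $|t'|\ge\max\{|t|,4\tau\}$. There $\psi(w_D,Z')=0$, so $\delta'\ne0$ forces $|x'^\top\Delta|\ge|t'|/2$. As $1+|e|\le2|t'|$, this implies $\zeta^2\ge\tau/2$, an event of probability at most $2\beta(\tau)$. Thus

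$$\mathbb E\hat\psi^2\lesssim\pi/m+\beta(\tau).$$

Finally, write $h_i=h(w_{S^{\setminus i}},Z_i)$ and decompose

$$U(g)=\theta(w_S)U(h)+\hat\psi+J,\qquad J=\frac1m\sum_ih_i\big(\theta(w_{S^{\setminus i}})-\theta(w_S)\big).$$

On the event $\hat h\le2\bar h(w_S)$, Cauchy–Schwarz and (2) give

$$J^2\le\frac{\hat h}m\sum_ih_i\big(\theta(w_{S^{\setminus i}})-\theta(w_S)\big)^2\lesssim\frac1m\sum_ih_i\,\rho(w_{S^{\setminus i}},w_S)^2.$$

The right side has mean $\mathcal O(\beta(\tau))$ by (3). On the complementary event, $|U(g)|\le\hat h\le2|U(h)|$. The triangle inequality in $L^2$ completes the proof. □

Chaining this comparison across scales gives a bound that does not use the form of the algorithm.

**Theorem 3.** *Let $D\mapsto w_D$ be any permutation-invariant rule that is bounded on samples of size at most $m$. Then*

$$\mathbb E(R_\mu-\hat R^{\rm loo})^2\lesssim\eta^2:=\max_{|D|\in\{m-2,m-1\}}\left(\frac{\mathbb EH(e)}m+\mathbb EH(\zeta)\right).$$

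*Proof.* For $s\ge0$, let $\tau_s=2\cdot256^s$ and

$$h_s(t)=\cos^2\Big(\frac\pi2\,T\big((|t|/\tau_s-1)_+\big)\Big),\qquad g_s(t,z)=\frac14(T(t)-z)^2\big(h_s(t)-h_{s-1}(t)\big),$$

with $h_{-1}=0$. Then $\ell=4\sum_sg_s$. The function $h_s$ equals $1$ for $|t|\le\tau_s$ and $0$ for $|t|\ge2\tau_s$.

The square roots of $h_s$, $h_{s-1}$ and $h_s-h_{s-1}$ are $\mathcal O(1/\tau_s)$-Lipschitz. So is $\sqrt{g_s}$: for $s\ge1$ it vanishes on $[-2,2]$, and $T$ is constant on either side of that interval. Thus Lemma 3 applies with $\tau=\tau_s$ to both $(g_s,h_s)$ and $(h_{s-1},h_s)$.

We have $g_0\le H(t-z)$. For $s\ge1$,

$$g_s\le h_s-h_{s-1}\le\mathbf 1\{|t-z|\ge\tau_{s-1}/2\}\lesssim H(t-z)/\tau_s.$$

Also $\min\{1,\zeta^2/\tau\}\le H(\zeta)/\sqrt\tau$. The remainder in Lemma 3 is therefore $\mathcal O(\eta\tau_s^{-1/4})$, so

$$\max\big\{\|U(g_s)\|_{L^2},\ \|U(h_{s-1})\|_{L^2}\big\}\le2\|U(h_s)\|_{L^2}+\mathcal O(4^{-s}\eta).$$

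Boundedness of the rule gives $U(h_s)=0$ for all large $s$. Iterating backwards yields $\|U(h_s)\|_{L^2}\lesssim4^{-s}\eta$, and then $\|U(g_s)\|_{L^2}\lesssim4^{-s}\eta$. Summing over $s$ proves the claim. □

*Proof of the upper bounds in Theorems 1 and 2.* Lemma 1 gives $\|w_D\|^2\le m/\alpha$, so Theorem 3 applies. It also gives, for $p\in\{1,2\}$,

$$\big(\mathbb E[|e|^p\mid D]\big)^{2/p}\le2r+\frac{2K_p}m\sum_{j\in D}z_j^2.$$

By Lemma 2, for $m-2\le|D|\le m$,

$$\mathbb E|e|\lesssim\sqrt{r\kappa_1},\qquad\mathbb Ee^2\lesssim r\kappa_2,\qquad\mathbb E[K_2^2e^2]\lesssim r\kappa_2^3.\tag{4}$$

We have $\ell(w_D,Z)\le\min\{4,2|e|,e^2\}$ and $(R_\mu-\hat R^{\rm loo})^2\le4(R_\mu+\hat R^{\rm loo})$. Hence

$$V\lesssim\min\{1,\ \sqrt{r\kappa_1},\ r\kappa_2\}.\tag{5}$$

Next, Lemma 1 and Cauchy–Schwarz give

$$\mathbb E\zeta^2\le\frac1m\mathbb E\big[K_2|u|\min\{1,|e|\}\big]\lesssim\frac1m\min\big\{\sqrt r\,\kappa_2,\ r\kappa_2^{3/2}\big\}.$$

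By (4), the same bound holds for $\mathbb EH(e)/m$. Theorem 3 and (5) prove the middle inequality of Theorem 1(a). The last inequality follows from $\kappa_2\le2\max\{1,1/\alpha\}\log m$.

For Theorem 1(c), use instead

$$\mathbb E\zeta\le\mathbb E\sqrt{K_1|u|/m}\lesssim(\kappa_1\sqrt r/m)^{1/2}.$$

By (4), the right side also bounds $\mathbb EH(e)/m$ up to a constant. Theorem 3 and (5) now give

$$V^2\lesssim\min\left\{r\kappa_1,\ \frac{\sqrt r\,\kappa_1}m\right\}\lesssim\frac1m+\min\left\{\frac r\alpha,\ \frac{\sqrt r}{m\alpha}\right\},$$

which proves sufficiency.

For Theorem 2, the loss is $4$-Lipschitz in the prediction, so

$$\gamma\le4\,\mathbb E\sqrt{K_1|u||e|/m}\le4\sqrt{\mathbb E[K_1|u|]\,\mathbb E|e|/m}\lesssim\sqrt{r\kappa_1^{3/2}/m}.$$

Since $\gamma\le4$, and $\kappa_1\le2/\alpha$ in the stated range, this is the required bound. □

### 2.3. Proof of the Lower Bounds

All our examples use $f'=0$ and $B=1$.

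The first places RLS near its interpolation threshold (Hastie et al., 2022). It mixes short inputs having nonzero labels with long inputs having label zero, a device used by Vaškevičius & Zhivotovskiy (2023) for excess-risk lower bounds. We isolate one random parameter that increases the risk and cannot increase any LOO loss.

**Lemma 4.** *If $r\le\min\{1,\alpha\}$, then $V_{\rm RLS}\gtrsim\frac rm+\frac r\alpha\min\{1,\frac1{m\sqrt\alpha}\}$.*

*Proof.* Taking $x=0$ and $z\sim\mathrm{Bernoulli}(r/2)$ gives $V_{\rm RLS}\ge r/(4m)$. We may therefore assume $\alpha\le\alpha_0$, for a small absolute constant $\alpha_0\le1/2$.

*The distribution.* Set

$$b^2=\min\{1,m\alpha\},\qquad\nu=\frac{mr}{b^2},\qquad\bar\nu=\max\{1,\nu\},$$

$$n_0=\frac{\bar\nu b^2}\alpha,\qquad k_0=\max\{1,n_0\sqrt\alpha\},\qquad d=\lceil n_0+8k_0\rceil.$$

If $m\alpha\le1$, then $\bar\nu=1$ and $n_0=m$. Otherwise $b=1$ and $1/\alpha\le n_0\le m$. In both cases,

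$$\nu\le m/2,\qquad\bar\nu\le k_0\le n_0,\qquad n_0(1-n_0/m)\le k_0^2,\qquad d\le10n_0.$$

Let $\epsilon^2=a\alpha/(\bar\nu k_0)$, where $a>0$ is a small absolute constant. For $g\in\mathbb R^d$, define $\mu_g$ as follows. With probability $\nu/m$, the example is $(\epsilon g,b)$. Otherwise its label is $0$, and its input is uniform on the unit sphere with conditional probability $n_0/m$, and zero with the remaining probability.

The source risk is $r$, and $\mu_g$ is admissible when $\|\epsilon g\|\le1$. Draw $g\sim\mathcal N(0,I_d)$. It suffices to bound $\mathbb E[(R_\mu-\hat R^{\rm loo})^2\mathbf 1\{\|\epsilon g\|\le1\}]$ from below, with the expectation over both $g$ and $S$.

*A good event.* Suppose the sample has $N$ copies of $(\epsilon g,b)$ and $n$ spherical inputs $x_1,\dots,x_n$. These counts and inputs are independent of $g$.

The event $\bar\nu/2\le N\le4\bar\nu$ has probability $\gtrsim\nu/\bar\nu$. For $\nu\le1$, this follows from $\Pr(N=1)\ge\nu/3$. For $\nu>1$, it follows from Markov's inequality and the fact that a median of $N$ is at least $\lfloor\nu\rfloor$.

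Given such an $N$, the count $n$ has mean within $4k_0$ of $n_0$ and variance at most $k_0^2$. With conditional probability at least $3/4$, we therefore have $|n-n_0|\le6k_0$, and so

$$2k_0\le k:=d-n\le15k_0.$$

Let $g_0$ be the projection of $g$ onto the span of $x_1,\dots,x_n$, and let $t=\|g-g_0\|^2$. Given the counts, these inputs and $g_0$, the variable $t$ is $\chi_k^2$. Put $M=\alpha I+\sum_{j\le n}x_jx_j^\top$ and $q=g_0^\top M^{-1}g_0$.

The mean of $q$ over $g$ is at most the trace of the inverse Gram matrix of $x_1,\dots,x_n$. Each diagonal entry of that inverse is the reciprocal squared distance of one input from the span of the others. The squared distance has law $\mathrm{Beta}(\frac{k+1}2,\frac{n-1}2)$, or equals $1$ if $n=1$. Thus

$$\mathbb E[q\mid N,n]\le\frac{n(d-2)}{k-1}\le\frac{100n_0^2}{k_0}\le\frac{100k_0}\alpha.$$

By Markov's inequality, the conditions on $N$ and $n$ hold together with $\alpha q\le400k_0$ and $\|g_0\|^2\le4d$ with probability $\gtrsim\nu/\bar\nu$. Fix such an outcome and vary $t\in[0,3k]$. For small $a$, we have $\|\epsilon g\|^2\le7d\epsilon^2\le1$ throughout.

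*The risk increases with $t$.* Let $s=N\epsilon^2(q+t/\alpha)$. Then $s=\mathcal O(a)$ and $ds/dt\le4a/k_0$. The Sherman–Morrison formula gives

$$w_S=\frac{Nb\epsilon}{1+s}M^{-1}g,\qquad\|w_S\|^2=\frac{N^2b^2\epsilon^2}{\alpha^2}\cdot\frac{q_2+t}{(1+s)^2},$$

where $q_2=\alpha^2\|M^{-1}g_0\|^2\le\alpha q$. The prefactor $N^2b^2\epsilon^2/\alpha^2$ is of order $an_0/k_0$. The last fraction has derivative at least $(1-s)/(1+s)^3$. For small $a$, it follows that

$$\|w_S\|^2\le d/6,\qquad\frac{\partial}{\partial t}\|w_S\|^2\gtrsim\frac{an_0}{k_0}.$$

Let $\xi$ be one coordinate of a uniform unit vector. The risk on spherical inputs is $\varphi(\|w_S\|^2)$, where $\varphi(v)=\mathbb E\min\{1,v\xi^2\}$. For $v\le d/6$,

$$\varphi'(v)\ge\mathbb E\xi^2-v\,\mathbb E\xi^4\ge\frac1d-\frac{3v}{d^2}\ge\frac1{2d}.$$

These inputs have mass at least $n_0/(2m)$, so their contribution to $R_\mu$ grows at rate $\gtrsim an_0/(mk_0)$.

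The only other contribution is $(\nu/m)b^2/(1+s)^2$, which decreases at rate at most $8a\alpha n_0/(mk_0)$. Fixing $a$ and taking $\alpha_0$ small gives $\partial R_\mu/\partial t\gtrsim n_0/(mk_0)$.

*The LOO error does not increase with $t$.* A copy of $(\epsilon g,b)$ has LOO loss $b^2/(1+s(N-1)/N)^2$. With $M_i=M-x_ix_i^\top$, a spherical input has untruncated LOO prediction

$$\frac{Nb\epsilon\,x_i^\top M_i^{-1}g_0}{1+N\epsilon^2(g_0^\top M_i^{-1}g_0+t/\alpha)},$$

whose magnitude is nonincreasing in $t$. Zero inputs have loss zero.

*Conclusion.* A $\chi_k^2$ variable lies in each of $[0,k]$ and $[k+\sqrt k,k+2\sqrt k]$ with probability bounded below uniformly in $k$. By the two monotonicity statements, $|R_\mu-\hat R^{\rm loo}|\gtrsim n_0/(m\sqrt{k_0})$ throughout at least one of these intervals. Therefore

$$V_{\rm RLS}\gtrsim\frac\nu{\bar\nu}\cdot\frac{n_0^2}{m^2k_0}=\frac r\alpha\cdot\frac{n_0}{mk_0}=\frac r\alpha\min\left\{1,\frac1{m\sqrt\alpha}\right\}.\qquad\square$$

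The second example produces the square root. Training residuals of order $\sqrt r$ and LOO residuals of order $1$ allow $\alpha\|\Delta\|^2$ to be of order $\sqrt r$ in Lemma 1. We build a penalty that uses this displacement to shift all unseen predictions together. It combines standard convex interpolation (see Taylor et al., 2017) with a parity rule, a familiar source of LOO counterexamples (Kearns & Ron, 1999).

Assume $\alpha\le r\le1$, choose $\sigma\in[1,\sqrt{r/\alpha}]$, and set

$$a=10^{-3},\qquad\sigma_1=\sigma,\qquad\sigma_2=1,\qquad\delta^2=\min\left\{1,\frac{\sigma\sqrt r}{m\alpha}\right\}.$$

Take orthonormal vectors $\phi_{kj}$, for $k\in\{1,2\}$ and $0\le j\le N$. Block $k$ consists of the inputs $(\phi_{k0}+\phi_{kj})/\sqrt2$ with $j\ge1$. Every label is $\sqrt r$. A sample without repetitions is then a pair $A=(A_1,A_2)$ of index sets.

Fix numbers $n_1,n_2$. Call $A$ *regular* if its total size is $m-1$ or $m$ and

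$$\big||A_k|-n_k\big|\le2m\sqrt r/\sigma\qquad(k=1,2).$$

Let $p(A)=1$ if $|A_1|\equiv m\pmod2$, and $p(A)=0$ otherwise. Put $h_k(A)=a(\sigma_k+\delta p(A))$.

**Lemma 5.** *There is an admissible polyhedral $\Omega$ such that, for every regular $A$, the vector $w_A$ predicts $-h_k(A)$ at every input of block $k$ outside $A$.*

*Proof.* For regular $A$, define

$$v_A=\sqrt2\sum_k\Big(-h_k(A)\phi_{k0}+\big(h_k(A)+10a\sqrt r\big)\sum_{j\in A_k}\phi_{kj}\Big),$$

$$\omega_A=5amr+\frac{a\sqrt r}2\sum_k\sigma_k(|A_k|-n_k).$$

The vector $v_A$ predicts $10a\sqrt r$ on $A$ and has the required predictions elsewhere. Regularity gives $3amr\le\omega_A\le7amr$. Since $h_k\le2a\sigma_k$, $\alpha\sigma_k^2\le r$ and $2(m+2)\le3m$, we also have

$$\alpha\|v_A\|^2\le432a^2mr\le amr.$$

Add an index $0$ with $v_0=0$ and $\omega_0=0$. Define

$$\Omega(w)=\min\Big\{\sum_Ec_E\big(\omega_E-\alpha\|v_E\|^2\big):\ \sum_Ec_Ev_E=w\Big\},$$

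where $c$ ranges over probability vectors on the regular samples and $0$, and $\min\emptyset=\infty$. This function is convex, polyhedral and nonnegative, and it vanishes at zero.

Fix a regular $A$, and let $Q$ be the sum of its untruncated squared losses. We claim that, for every index $E$,

$$\langle\nabla Q(v_A),v_E-v_A\rangle+\omega_E-\omega_A\ge\alpha\|v_E-v_A\|^2.\tag{6}$$

Here $\nabla Q(v_A)=-2(1-10a)\sqrt r\sum_{x\in A}x$. For $E=0$, the inner product is at least $14amr$, and (6) follows.

For regular $E$, the inner product is at least $a\sqrt r\sum_k\sigma_k|A_k\setminus E_k|$. The left side of (6) is therefore at least

$$\frac a2\sqrt r\,W,\qquad W:=\sum_k\sigma_k|A_k\triangle E_k|.$$

On the right side, the coordinates in $A_k\triangle E_k$ contribute at most $288a^2\sqrt r\,W$, because $\alpha\sigma_k\le\sqrt r$. The remaining coordinates differ only when $p(A)\ne p(E)$. In that case $W\ge\sigma$, and they contribute at most $3m\alpha a^2\delta^2\le3a^2\sqrt r\,W$. Since $291a^2\le a/2$, (6) holds.

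Now let $w=\sum_Ec_Ev_E$, with $c$ attaining $\Omega(w)$. We have

$$\sum_Ec_E\|v_E\|^2-\|w\|^2\le\sum_Ec_E\|v_E-v_A\|^2.$$

Together with convexity of $Q$ and (6), this gives

$$F_A(w)\ge Q(v_A)+\sum_Ec_E\Big(\langle\nabla Q(v_A),v_E-v_A\rangle+\omega_E-\alpha\|v_E-v_A\|^2\Big)\ge Q(v_A)+\omega_A\ge F_A(v_A).$$

Hence $w_A=v_A$. □

*Proof of the lower bounds in Theorem 1.* Lemma 4 proves (b), and hence (a) when $r\le\alpha$. If $\alpha\le r<m^{-2}$, then Lemma 4 with source risk $\alpha$ gives $V\gtrsim1$, which suffices.

Otherwise $r\ge\max\{\alpha,m^{-2}\}$. Apply Lemma 5 with $\sigma=1$ and $(n_1,n_2)=(m,0)$, and draw inputs uniformly from block 1. As $N\to\infty$, the sample has no repetitions with probability tending to one. In that case $S$ and all $S^{\setminus i}$ are regular, and

$$\hat R^{\rm loo}=(a+\sqrt r)^2,\qquad R_\mu\ge(1-m/N)(a+a\delta+\sqrt r)^2.$$

For large $N$, this gives

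$$R_\mu-\hat R^{\rm loo}\ge a^2\delta=a^2\min\left\{1,\frac{\sqrt[4]r}{m\sqrt\lambda}\right\}.\tag{7}$$

Thus $V\gtrsim\delta^2\asymp\Phi$, completing (a).

For necessity in (c), suppose that $r/\alpha$ and $\sqrt r/(m\alpha)$ are both at least $\varepsilon\in(0,1]$ along a subsequence. Then $r/(m\alpha^{3/2})\ge\varepsilon^{3/2}$ there, so $V\gtrsim\varepsilon^{3/2}$. □

*Proof of the lower bound in Theorem 2.* Apply Lemma 5 with $\sigma=\sqrt{r/\alpha}$ and $n_1=n_2=m/2$, and draw inputs uniformly from both blocks. Regularity allows deviations of $2m\sqrt\alpha\ge2\sqrt m$ in the block counts.

By Chebyshev's inequality, both counts are within $\sqrt m$ of $m/2$ with probability at least $3/4$. For large $N$, with probability at least $1/5$, both $S$ and $S^{\setminus1}$ are therefore regular and $Z_1$ lies in block 1. Deleting $Z_1$ then flips $p$, which changes the loss by at least $2a^2\delta$ at every unseen input of block 2. Hence

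$$\Gamma\gtrsim\delta=\min\left\{1,\sqrt{\frac r{m\alpha^{3/2}}}\right\}.\qquad\square$$

## 3. Conclusions

For Algorithm 1 with $\lambda\ge1/m$, Theorem 1 and Chebyshev's inequality give, at any fixed confidence level,

$$R_\mu\le\hat R^{\rm loo}+\tilde{\mathcal O}\left(\sqrt{\frac{R_\mu(f')}m}\right).$$

For $\lambda\le1/m$ they give

$$R_\mu\le\hat R^{\rm loo}+\tilde{\mathcal O}\left(\min\left\{\frac{\sqrt[4]{R_\mu(f')}}{m\sqrt\lambda},\ \frac{\sqrt{R_\mu(f')}}{m^{1.25}\lambda^{0.75}},\ \sqrt{\frac{R_\mu(f')}{m\lambda}}\right\}\right).$$

The fourth root and the exponent $0.75$ in the *Correction* thus describe real effects, which occur at smaller $\lambda$ than it considered. Over the class of convex penalties, the underlying second-moment bounds are optimal up to logarithms whenever they are nontrivial. By (7), the fourth root is also necessary in the one-sided bound.

Our results concern truncated predictions, and the penalty in Lemma 5 depends on $m$, $\lambda$ and $r$. We have not determined the exact logarithmic factors, or the rate for a prescribed penalty, including plain RLS, when $r>m\lambda$.

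## References

Aghbalou, A. and Staerman, G. Hypothesis transfer learning with surrogate classification losses: Generalization bounds through algorithmic stability. In *ICML*, 2023.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2), 2022.

Kearns, M. and Ron, D. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, 11(6), 1999.

Kumar, R., Lokshtanov, D., Vassilvitskii, S., and Vattani, A. Near-optimal bounds for cross-validation via loss stability. In *ICML*, 2013.

Kuzborskij, I. and Orabona, F. Stability and hypothesis transfer learning. In *ICML*, 2013.

Kuzborskij, I. and Orabona, F. Correction to "Stability and Hypothesis Transfer Learning". Erratum.

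Kuzborskij, I. and Orabona, F. Fast rates by transferring from auxiliary hypotheses. *Machine Learning*, 106(2), 2017.

Nachum, I., Urbanke, R., and Weinberger, T. The structure of cross-validation error: Stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

Taylor, A. B., Hendrickx, J. M., and Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

Vaškevičius, T. and Zhivotovskiy, N. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29(1), 2023.

Zhang, T. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6), 2003.

Zou, H., Auddy, A., Rahnama Rad, K., and Maleki, A. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543, 2024.

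Zou, H., Rahnama Rad, K., and Maleki, A. A stability theory of cross-validation: Bias and variance in high dimensions. arXiv:2612.22189, 2026.
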